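# CONDENSATION AND EXACT LIMIT LAWS FOR DISTRIBUTIONALLY ROBUST DATA INTEGRATION UNDER LARGE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An internal sample can be reconciled with external summaries by reweighting it under a Cressie-Read penalty. The existing limit theorem for the resulting distributionally robust (DRO) estimator gives root-$n$ normality under shift, but its proof needs a root of the population estimating equations. For every index $k>-1$, including empirical likelihood, that root can disappear at a finite shift even when the covariates are bounded. A positive fraction of the weight then condenses near a few covariate values. Under nondegeneracy conditions, we derive the limit law on both sides of this transition. The rate is $n^{-1/\nu}$ for an explicit geometric exponent $\nu\ge2$, and the limit is a sum of independent Gaussian and Poisson-driven terms. For $\nu>2$, we characterize when the rate is attained, and the limit is then never Gaussian. We also show that allowing weight outside the sample restores root-$n$ normality for every $k\ge0$, with no condition on the covariate density. In a linear model, we compute the critical shift and the limiting density.

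## 1 INTRODUCTION

A small study with many covariates can often be supplemented by coefficients published from a much larger study. A standard method turns these coefficients into moment constraints on a reweighted internal sample (Qin, 2000; Chatterjee et al., 2016). The two populations seldom agree, so the constraints are usually false.

The paper *Adaptive Robust Integration of Internal Data with External Summaries under Distributional Shift*, cited here as ARI, studies this construction across the Cressie-Read family. Its Theorem 3 states that under shift the estimator is root-$n$ normal around a pseudo-true value. The proof linearizes the population estimating equations at a root whose existence is taken as given. We extend the theorem to shifts at which there is no such root. Both the rate and the limit law can then change.

**Related work.** Gaussian limits for misspecified empirical likelihood and its relatives appear in Chen et al. (2007), Broniatowski and Keziou (2012) and Lee (2016). These also rest on a root of the population equations. Schennach (2007) studied the loss of root-$n$ consistency for *unbounded* moment functions and noted that root-$n$ consistency becomes possible for bounded ones. Ghosh and Chaudhuri (2019) described degenerate weights for one unbounded constraint at a fixed parameter. Recent integration methods use shrinkage (Wang and Lin, 2026) or model the shift (Huang et al., 2026). To our knowledge, the limit law of the estimator in the condensed regime with bounded moments has not been obtained.

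It is classical that divergence projections can have singular parts (Borwein and Lewis, 1993). Placing weight outside the sample is also an existing idea (Honda and Takemura, 2010; Grendár and Špitalský, 2017; Shekhar and Agrawal, 2026). For that device, our contribution is the limit theory.

**Our approach.** We differentiate the criterion only in directions where its singularity cancels, and we magnify the sample near the points where weight condenses. Three tools are borrowed. The parabolic rescaling comes from random convex hulls (Calka et al., 2013); see Knight (2001) for Poisson limits of other constrained estimators. The curvature correction in Eq. 5 is familiar from semi-infinite programming (Bonnans and Shapiro, 2000). Uniqueness of the limiting minimizer uses a tilting argument in the spirit of Pimentel (2014).

Our contributions are:

- One limit theorem covering the regular and condensed regimes, for any number of summaries and every $k>-1$ (Theorem 1).
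- A necessary and sufficient condition for the slower rate to be attained (Theorem 2).
- Root-$n$ normality in both regimes for a completed estimator, which coincides with DRO when there is no contact (Theorem 3).
- An exact phase transition, which shows for every $k>-1$ that the regularity conditions listed in ARI do not imply root-$n$ normality (Theorem 4).

## 2 METHODS

**Problem setup.** We observe i.i.d. $O_i=(Y_i,W_i)\sim P$, $i\le n$, where $W=(X,Z)$. We write $P_n$ for the empirical measure and $Pf$ for expectation, and use the same symbols for the marginals of $W$. Let $\ell(O,\beta)=-\log f_\beta(Y\mid W)$. Let $u(w,\beta)\in\mathbb R^q$ be the moment function built from the fixed external summary $\theta^\star$. The DRO estimator $\widehat\beta$ is any measurable minimizer over $B\subset\mathbb R^d$ of

$$
2P_n\ell(\beta)+\min\Big\{\frac1n\sum_i\phi_k(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iu(W_i,\beta)=0\Big\}, \tag{1}
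$$

where $\phi_k(x)=2(x^{-k}-1)/\{k(k+1)\}$ and $\phi_0(x)=-2\log x$. The general theory uses no GLM structure. With $\ell\equiv0$ it covers minimum Cressie-Read estimation in moment models.

**Distributional shift.** We do not restrict the size of $Pu(\beta^\star)$, where $\beta^\star$ is the internal parameter. We take $k>-1$ throughout. This is the range in which the implied weights have a pole at a finite multiplier.

### 2.1 THE DRO ESTIMATOR UNDER LARGE SHIFT

#### 2.1.1 DUAL FORM AND CONDENSATION

Put $a=1/(k+1)$ and $\psi(t)=\int_1^ts^{-a}ds$ for $t\ge0$, with $\psi(t)=-\infty$ for $t<0$. Define

$$
g=(1,u^\top)^\top,\qquad e_0=(1,0,\dots,0)^\top,\qquad \vartheta=(\beta,\eta),\qquad t(w,\vartheta)=\eta^\top g(w,\beta),
$$

where $\eta=(\eta_0,\dots,\eta_q)$. We have $\sup_{t>0}\{\psi(t)+x(1-t)\}=(k+1)\phi_k(x)/2+x-1$. By convex duality, Eq. 1 multiplied by $(k+1)/2$ is therefore

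$$
Q_n(\beta)=(k+1)P_n\ell(\beta)+\sup_\eta\big\{P_n\psi(t(\cdot,\beta,\eta))+1-\eta_0\big\}. \tag{2}
$$

Fix a compact set $\mathcal W$ containing the support of $W$. Define $Q$ by replacing $P_n$ with $P$ in Eq. 2 and restricting $\eta$ to satisfy $t(\cdot,\beta,\eta)\ge0$ on $\mathcal W$.

**Assumption 1** (Regularity).

(a) $B$ is compact, and $u$ is $C^3$ near $\mathcal W\times B$. The loss is $C^2$ in $\beta$ near $B$, and it and its first two derivatives have an integrable envelope.

(b) $Q$ has a unique minimizer $\beta^\dagger$, which is interior to $B$, and $P|\nabla\ell(\beta^\dagger)|^2<\infty$. The origin is interior to the convex hull of $u(\operatorname{supp}W,\beta^\dagger)$.

**Lemma 1** (Population weights). *Under Assumption 1, the supremum defining $Q(\beta^\dagger)$ has a unique maximizer $\eta^\dagger$. Put $\vartheta^\dagger=(\beta^\dagger,\eta^\dagger)$ and $t_\dagger=t(\cdot,\vartheta^\dagger)$. There is a measure $\pi\ge0$ on $\{w\in\mathcal W:t_\dagger(w)=0\}$ such that*

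$$
\mu:=t_\dagger^{-a}P+\pi\qquad\text{satisfies}\qquad\int g(w,\beta^\dagger)\,d\mu=e_0. \tag{3}
$$

The proof is in Appendix A. We call the zeros of $t_\dagger$ in $\mathcal W$ *contact points*. The shift is *regular* if there are none, and *condensed* if $\pi\ne0$. In the condensed case the estimating equation $P[t^{-a}g]=e_0$ has no admissible root at $\beta^\dagger$.

**Assumption 2** (Nondegeneracy).

(a) There are finitely many contact points $w_1,\dots,w_m$, with $m\ge0$. The vectors $g(w_j,\beta^\dagger)$ are linearly independent, and $\pi_j:=\pi\{w_j\}>0$.

(b) For each $j$, a $C^2$ map $\chi_j(x,y)$ sends a neighborhood of $0$ in $\mathbb R^{s_j}\times\mathbb R_+^{c_j}$ homeomorphically onto a neighborhood of $w_j=\chi_j(0)$ in $\mathcal W$, where $s_j+c_j\ge1$. At the origin, $t_\dagger\circ\chi_j$ has derivatives $\partial_x=0$, $\partial^2_{xx}=I$ and $\partial_y=\mathbf 1$.

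(c) The matrix $A$ defined below is positive definite.

Part (b) says that $w_j$ is a nondegenerate minimum on a manifold with corners. The values $I$ and $\mathbf 1$ result from a linear change of coordinates.

We call $w_j$ *curved* if $s_j\ge1$, and then put $\alpha_j=2$ and $z=x$. We call it a *vertex* if $s_j=0$, and then put $\alpha_j=1$ and $z=y$. Let $v(w)=\nabla_\vartheta t(w,\vartheta^\dagger)$ and $v_j=v(w_j)$. Let $V_j$ be the Jacobian of $v\circ\chi_j$ in $z$ at the origin. For directions $h=(h_\beta,h_\eta)$, set

$$
T=\{h:v_j^\top h=0\ \text{for all }j\},\qquad T_\eta=\{h\in T:h_\beta=0\},
$$

$$
T_+=\{h:v_j^\top h=0\ \text{for all curved }j\}.
$$

For $h'\in T$ and $h\in T_+$, with $J=P\nabla^2\ell(\beta^\dagger)$, define

$$
\mathcal F(h',h)=(k+1)h_\beta'^\top Jh_\beta+\int h'^\top\nabla^2_\vartheta t(w,\vartheta^\dagger)h\,d\mu-aP\big[t_\dagger^{-a-1}(v^\top h')(v^\top h)\big], \tag{4}
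$$

$$
\mathcal H(h',h)=\mathcal F(h',h)-\sum_{j\text{ curved}}\pi_j\,h'^\top V_jV_j^\top h. \tag{5}
$$

Both forms are finite (Appendix A.1). On $T_\eta$ the first two terms of Eq. 4 vanish, so both are negative definite there by Assumption 1(b). By Assumption 2(a), every $b\in\mathbb R^d$ equals $h_\beta$ for some $h\in T$. Let $Eb$ be the maximizer of $\mathcal H(h,h)$ over these $h$. The map $E$ is linear, and $\mathcal H(Eb,\cdot)=0$ on $T_\eta$.

Define the symmetric matrix $A$ and the effective score $U\in\mathbb R^d$ by

$$
b^\top Ab=\mathcal H(Eb,Eb),\qquad U_h=(k+1)h_\beta^\top\nabla\ell(\beta^\dagger)+t_\dagger^{-a}v^\top h,\qquad b^\top U=U_{Eb}.
$$

#### 2.1.2 LIMIT LAW AND ITS CONSEQUENCES

**Assumption 3** (Density near contact). $\mathcal W$ is the support of $W$. In the chart $\chi_j$, the law of $W$ has density $f_j(x,y)\prod_ly_l^{\gamma_{jl}-1}$, where $\gamma_{jl}>0$, $f_j$ is continuous and $f_j(0)>0$.

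Define the exponents

$$
\nu_j=s_j+\alpha_j\sum_l\gamma_{jl},\qquad \nu=\max(2,\nu_1,\dots,\nu_m).
$$

Let $\mathcal L_c$ and $\mathcal L_v$ index the curved points and the vertices with $\nu_j=\nu$, and put $\mathcal L=\mathcal L_c\cup\mathcal L_v$.

Let $\Pi_j$ be independent Poisson processes on $\mathbb R^{s_j}\times\mathbb R_+^{c_j}$ with intensities $f_j(0)\prod_ly_l^{\gamma_{jl}-1}$. The limit has three ingredients.

1. *Gaussian term.* If $\nu=2$, let $G\sim\mathcal N(0,\operatorname{Var}U)$ be independent of the $\Pi_j$. This variance is finite (Appendix A.3). If $\nu>2$, let $G=0$.

2. *Vertex term.* For $j\in\mathcal L_v$, let $y_j^*$ minimize $\mathbf 1^\top y$ over $\Pi_j$. Choose $h^j$ with $h^j_\beta=0$ and $v_l^\top h^j=1\{l=j\}$. Define the matrix $L_j$ by
$$
b^\top L_jy=\pi_j(Eb)^\top V_jy-(\mathbf 1^\top y)\,\mathcal H(Eb,h^j).
$$
It does not depend on the choice of $h^j$.

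3. *Curved term.* For $j\in\mathcal L_c$, define the stationary field $S_j(z)=\min_{(x,y)\in\Pi_j}\{\tfrac12|x+z|^2+\mathbf 1^\top y\}$. Put
$$
R(b)=\max_{h\in T_\eta}\Big\{\tfrac12\mathcal H(h,h)+\sum_{j\in\mathcal L_c}\pi_jS_j\big(V_j^\top(Eb+h)\big)\Big\}.
$$

**Theorem 1** (Limit law under regular and condensed shift). *Let $k>-1$ and let Assumptions 1–3 hold. Then $\frac12b^\top Ab+R(b)$ has an almost surely unique minimizer $b_R$, and*

$$
n^{1/\nu}(\widehat\beta-\beta^\dagger)\xrightarrow{d}\ \Xi:=-A^{-1}G-A^{-1}\sum_{j\in\mathcal L_v}L_jy_j^*+b_R .
$$

*The three terms are independent. In particular, if every $\nu_j<2$, then*

$$
\sqrt n(\widehat\beta-\beta^\dagger)\xrightarrow{d}\mathcal N\big(0,A^{-1}\operatorname{Var}(U)A^{-1}\big).
$$

*Remark* 1. For $m=0$ the contact and density conditions are vacuous, and we recover the profile sandwich limit in Theorem 3 of ARI. The extension consists of all cases with $m\ge1$. Condensation need not destroy normality, but it changes the variance formula through $T$, $\mu$ and Eq. 5.

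*Remark* 2. Suppose that $p$ covariates are continuous and have a positive continuous density on their domain. Table 1 gives the exponents. They depend on $k$ only through the location of contact, and any contact has $\nu_j>2$ once $p\ge3$.

Table 1: Exponents by location of contact.

| Location of $w_j$ | $\nu_j$ |
|---|---|
| Interior | $p$ |
| Smooth boundary, $p\ge2$ | $p+1$ |
| Face of codimension $c<p$ | $p+c$ |
| Vertex | $p$ |

**Theorem 2** (Sharpness). *In Theorem 1 suppose that $\nu>2$. Then $\mathbb P(|\Xi|>r)\le C\exp(-r^\nu/C)$ for some $C$ and all $r>0$. Moreover, $\Xi$ is almost surely constant if and only if*

$$
V_j^\top E=0\ \text{ for all }j\in\mathcal L_c\qquad\text{and}\qquad L_j=0\ \text{ for all }j\in\mathcal L_v. \tag{6}
$$

*If Eq. 6 fails, then $\Xi$ is not Gaussian, and $\sqrt n(\widehat\beta-\beta_n)$ is not tight for any deterministic sequence $\beta_n$.*

Theorems 1 and 2 are proved in Appendices C and D.

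### 2.2 COMPLETED DRO

The Poisson terms arise because the condensed weight must sit on observed points. To remove this restriction, let the $p_i$ in Eq. 1 sum to less than one and place the remainder anywhere in $\mathcal W$. In dual form, define $\overline Q_n$ by Eq. 2 with the added constraint $t\ge0$ on $\mathcal W$. Let $\overline\beta$ be a measurable minimizer of $\overline Q_n$.

Here $\mathcal W$ may be any known compact set containing the support, such as a box of admissible covariate values. The target $\beta^\dagger$ is the one defined by this set.

**Theorem 3** (Root-$n$ normality in both regimes). *Let Assumptions 1–2 hold. Suppose that $k\ge0$, or more generally that $k>-1$ and $Pt_\dagger^{1-2a}<\infty$. Then $P|U|^2<\infty$ and*

$$
\sqrt n(\overline\beta-\beta^\dagger)=-A^{-1}\sqrt n(P_n-P)U+o_p(1)\xrightarrow{d}\mathcal N\big(0,A^{-1}\operatorname{Var}(U)A^{-1}\big).
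$$

*If $m=0$, then $\overline Q_n$ and $Q_n$ have the same minimizers with probability tending to one.*

*Remark* 3. The proof is in Appendix E. Without shift, $t_\dagger\equiv1$, so completion keeps the efficiency gain in Theorem 2 of ARI. Because the rate is known, subsampling (Politis and Romano, 1994) gives confidence intervals for linear functionals of $\beta^\dagger$ with positive limiting variance. The analyst need not know which regime holds.

**Summary.** DRO is Gaussian when all $\nu_j<2$ and is governed by extreme observations when some $\nu_j>2$. The two sources of error have the same order when $\max_j\nu_j=2$. Completion removes the extreme-value terms.

## 3 AN EXACT PHASE TRANSITION

### 3.1 SETUP

Let $Y=\beta_0^\star+Z^\top\beta_Z^\star+\epsilon$, where $Z$ is uniform on the unit ball $\mathcal W\subset\mathbb R^p$ and $\epsilon\sim\mathcal N(0,1)$ is independent of $Z$. The external study reports its outcome mean $\theta^\star$. Thus $X=1$ and $u=\beta_0+Z^\top\beta_Z-\theta^\star$.

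Write $\delta=\theta^\star-\beta_0^\star>0$ and $\sigma^2=1/(p+2)$. Rotate so that $\beta_Z^\star=r_\star e_1$, where $e_1$ is the first coordinate vector of $\mathbb R^p$ and $r_\star>0$. Assume $p\ge2$ and $p+1>2a$. Define

$$
D(\zeta)=\sup_{t_0\ge|\lambda|}\big\{P\psi(t_0-\lambda Z_1)+1-t_0+\lambda\zeta\big\},\qquad \zeta_c=\frac a{p+1-a}.
$$

Let $\delta_c$ be the positive root of the quadratic equation

$$
(k+1)\sigma^2(\delta-\zeta_cr_\star)(\sigma^2r_\star+\zeta_c\delta)=D'(\zeta_c)(\sigma^2+\zeta_c^2)^2. \tag{7}
$$

Appendix F shows that $D'(\zeta)=\{P(1-Z_1)^{1-a}/(1-\zeta)\}^{1/a}$ on $[\zeta_c,1)$.

### 3.2 RESULTS

**Theorem 4** (Critical shift). *Suppose that $(k+1)\sigma r_\star^2\ge D'(\sigma)$. Then $Q$ has a unique minimizer $\beta^\dagger$ on $\mathbb R^{p+1}$. For every $\delta\ne\delta_c$, Assumptions 1–3 hold on any compact $B$ containing $\beta^\dagger$ in its interior.*

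*(i) If $\delta<\delta_c$, the shift is regular and $\widehat\beta$ is root-$n$ normal.*

*(ii) If $\delta>\delta_c$, the shift is condensed and $\nu=p+1$. The vector $n^{1/(p+1)}(\widehat\beta_{Z,2},\dots,\widehat\beta_{Z,p})$ converges in law. Up to a positive scale factor, its limit has density proportional to*

$$
x\longmapsto\int_{|x|^2}^\infty\exp\big(-s^{(p+1)/2}\big)\,ds,\qquad x\in\mathbb R^{p-1}.
$$

*Both conclusions also hold when $\widehat\beta$ minimizes over all of $\mathbb R^{p+1}$.*

This model has a regular likelihood, bounded moments with positive variance, and a moment Jacobian of maximal rank. These are the conditions in Assumption A1 of ARI. They therefore do not imply root-$n$ normality for any $k>-1$.

For example, take empirical likelihood with $p=10$ and $r_\star=3$. Eq. 7 gives $\delta_c\approx0.67$, about half a standard deviation of $Y$. Beyond this shift, DRO converges at rate $n^{-1/11}$. Completed DRO converges to the same target at rate $n^{-1/2}$.

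## 4 DISCUSSION

Bounded covariates do not guarantee Gaussian behavior of DRO under shift. What matters is whether the population weights have atoms, and how closely the sample approaches those atoms. Theorem 1 gives the resulting law, and Theorem 3 shows how to recover a Gaussian limit. As in Theorem 3 of ARI, these limits are centered at $\beta^\dagger$. They do not remove the bias $\beta^\dagger-\beta^\star$.

**Future directions.** Our results are pointwise in the shift. They exclude critical contacts with $\pi_j=0$, such as $\delta=\delta_c$, as well as degenerate contacts and unbounded covariates. A limit theory across the critical window would be a natural next step.

## APPENDIX A  PRELIMINARIES AND PROOF OF LEMMA 1

Appendices A and B treat both estimators together. Put $\mathcal W_n=\{W_1,\dots,W_n\}$ for $\widehat\beta$ and $\mathcal W_n=\mathcal W$ for $\overline\beta$. In both cases we write $Q_n$ for the criterion, whose inner supremum is over $\{\eta:t\ge0\text{ on }\mathcal W_n\}$. For $\overline\beta$ we set $\nu=2$ and $\mathcal L=\emptyset$. Throughout, $\rho=n^{-1/\nu}$, and the constants $c,C>0$ may change from line to line.

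### A.1 LOCAL ESTIMATES

Let $N(x,y)=\frac12|x|^2+\mathbf 1^\top y$. In the chart at $w_j$, with $\alpha=\alpha_j$, Taylor's theorem gives

$$
t_\dagger=N\{1+o(1)\},\qquad |(x,y)|\le Ct_\dagger^{1/\alpha},\qquad v=v_j+V_jz+O(t_\dagger^{2/\alpha}). \tag{8}
$$

Hence, near $w_j$, we have $|v^\top h'|\le Ct_\dagger^{1/\alpha}$ for $h'\in T$ and $|v^\top h|\le Ct_\dagger^{1-1/\alpha}$ for $h\in T_+$. Their product is at most $Ct_\dagger$ on all of $\mathcal W$. Eq. 3 gives $Pt_\dagger^{-a}\le1$, so Eq. 4 is finite.

### A.2 THE INNER MAXIMIZER

Lemma 1 is a special case of the following result.

**Lemma A1.** *Let $P'$ be a probability measure on a compact set $\mathcal V\subset\mathcal W$. Suppose that the convex hull of $u(\operatorname{supp}P',\beta)$ contains the ball of radius $r_0>0$ about zero.*

*Then $F(\eta)=P'\psi(t)-\eta_0$ has a unique maximizer over the cone $K=\{\eta:t\ge0\text{ on }\mathcal V\}$. Its norm is bounded in terms of $a$, $r_0$ and $\sup|u|$. It is characterized by the existence of a measure $\pi'\ge0$ on $\mathcal V\cap\{t=0\}$ such that $\mu'=t^{-a}P'+\pi'$ satisfies $\int g\,d\mu'=e_0$.*

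*Proof.* On $K$ we have $\eta_0\ge r_0|(\eta_1,\dots,\eta_q)|$. Thus $F(\eta)\le\psi(C\eta_0)-\eta_0$, which tends to $-\infty$ as $|\eta|\to\infty$, whereas $F(e_0)=-1$. The function $F$ is upper semicontinuous by Fatou's lemma, and strictly concave where finite. This gives existence, uniqueness and the bound.

Differentiate at the maximizer in the direction $e_0$. Monotone convergence gives $P't^{-a}\le1$. Differentiating in any direction $\tilde\eta\in K$ then gives
$$
\tilde\eta^\top\big(e_0-P'[t^{-a}g]\big)\ge0 .
$$
The dual cone of $K$ is the convex cone generated by $g(\mathcal V,\beta)$. That cone is closed because its generators form a compact set with first coordinate one. Hence $e_0-P'[t^{-a}g]=\int g\,d\pi'$ for some $\pi'\ge0$. Stationarity under rescaling of $\eta$ gives $P't^{1-a}=\eta_0$, so $\int t\,d\pi'=0$.

Conversely, suppose that such a $\mu'$ exists, and let $\tilde t=t(\cdot,\tilde\beta,\tilde\eta)\ge0$ on $\mathcal V$. Concavity gives $P'\psi(\tilde t)-P'\psi(t)\le\int(\tilde t-t)\,d\mu'$. Therefore

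$$
\{P'\psi(\tilde t)-\tilde\eta_0\}-\{P'\psi(t)-\eta_0\}\le\int\tilde\eta^\top\{g(w,\tilde\beta)-g(w,\beta)\}\,d\mu'. \tag{9}
$$

Taking $\tilde\beta=\beta$ proves optimality. $\square$

### A.3 AN ALMOST SURE REPRESENTATION

In chart $j$, let $\mathcal D_\varepsilon(x,y)=(\varepsilon x,\varepsilon^{\alpha_j}y)$. For $\widehat\beta$, put $\rho_j=n^{-1/\nu_j}$.

**Lemma A2.** *Every subsequence has a further subsequence along which the samples can be realized on one probability space so that the following hold almost surely.*

*(R1) $P_n\to P$ and $t_\dagger^{-a}P_n\to t_\dagger^{-a}P$ weakly on $\mathcal W$. Also, $P_n\ell$ and its first two derivatives converge uniformly on $B$.*

*(R2) $\rho^{-1}(P_n-P)U_h\to\mathcal G(h)$ for $h\in T$. If $\nu=2$, $\mathcal G$ is the centered Gaussian linear form with the covariance of $U_h$. Otherwise $\mathcal G=0$.*

*For $\widehat\beta$ we have in addition:*

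*(R3) The sample in chart $j$, mapped by $\mathcal D_{\rho_j}^{-1}$, converges vaguely to $\Pi_j$. The limits $\mathcal G,\Pi_1,\dots,\Pi_m$ are independent.*

*(R4) Whenever $\varepsilon_n\to0$ and $\varepsilon_n/\rho_j\to\infty$, the sample mapped by $\mathcal D_{\varepsilon_n}^{-1}$ eventually meets each nonempty open subset of $\mathbb R^{s_j}\times\mathbb R_+^{c_j}$.*

*Proof.* We first establish convergence in distribution. (R1) follows from the ordinary and uniform laws of large numbers.

*(R2) for $\overline\beta$.* By Appendix A.1, $t_\dagger^{-2a}(v^\top h)^2\le Ct_\dagger^{1-2a}$. This is integrable by hypothesis. When $k\ge0$ integrability is automatic, because $a\le1$ gives $t_\dagger^{1-2a}\le Ct_\dagger^{-a}$. The central limit theorem applies.

*(R2) for $\widehat\beta$.* Put $\kappa_j=\nu_j/\alpha_j$. The part of $\{t_\dagger\le\varepsilon\}$ near $w_j$ has probability of order $\varepsilon^{\kappa_j}$. Thus $Pt_\dagger^{-a}\le1$ forces $a<\kappa_j$, and
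$$
a-1/\alpha_j<\kappa_j(1-1/\nu_j)\le\kappa_j(1-1/\nu).
$$
Since $|t_\dagger^{-a}v^\top h|\le Ct_\dagger^{1/\alpha_j-a}$ near $w_j$, it follows that $P|U_h|^{\nu/(\nu-1)}<\infty$. For $\nu=2$ we apply the central limit theorem. For $\nu>2$ the Marcinkiewicz-Zygmund law gives $n^{1/\nu}(P_n-P)U_h\to0$.

*(R3).* The mean measures of the rescaled samples converge to the stated intensities, and we may take the charts disjoint. This gives independent Poisson limits.

For independence from $\mathcal G$ when $\nu=2$, fix compact windows. Let $\mathcal A_n$ be the set of observations that are mapped into them, so that $P(\mathcal A_n)=O(1/n)$. Cauchy-Schwarz gives $\sqrt nP[|U_h|1_{\mathcal A_n}]\to0$. Replace each observation in $\mathcal A_n$ by an independent draw from $P(\cdot\mid\mathcal A_n^c)$. The new sample is independent of the point processes in the windows, and $\sqrt nP_nU_h$ changes by $o_p(1)$.

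*(R4).* Let $I$ be a bounded open box with rational endpoints in $\mathbb R^{s_j}\times(0,\infty)^{c_j}$. Let $K_n(I)$ be the supremum of $\varepsilon/\rho_j$ over those $\varepsilon\le\varepsilon_I$ for which $\mathcal D_\varepsilon I$ contains no observation. Here $\varepsilon_I$ is a small constant.

Choose a smaller box $I'$ and $\lambda>1$ such that $I'\subset\mathcal D_sI$ for all $s\in[1,\lambda]$. For $\rho_j\lambda^l\le\varepsilon_I$, the set $\mathcal D_{\rho_j\lambda^l}I'$ contains no observation with probability at most $\exp(-c\lambda^{l\nu_j})$. Summing over large $l$ shows that $K_n(I)$ is tight.

Now pass to a subsequence along which these countably many variables and the statistics in (R1)–(R3) converge jointly in law. Apply Skorokhod's representation, and draw each sample from its conditional law given the statistics. Each sequence $K_n(I)$ is then almost surely bounded, which gives (R4). $\square$

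It suffices to prove the limit theorems along such subsequences. We fix a realization satisfying Lemma A2, and define $G$ by $b^\top G=\mathcal G(Eb)$.

### A.4 CONSISTENCY AND FIRST-ORDER CONDITIONS

Choose finitely many support points whose values of $u(\cdot,\beta^\dagger)$ have zero in the interior of their convex hull. By (R1), each is a limit of sample points. Lemma A1 therefore applies to $(P_n,\mathcal W_n)$ with a common $r_0$, for all large $n$ and all $\beta$ in a fixed neighborhood of $\beta^\dagger$.

Denote the maximizer by $\eta_n(\beta)$ and any associated measure by $\mu_{n,\beta}$. Put

$$
\Psi_n(\beta)=(k+1)P_n\nabla\ell(\beta)+\int\nabla_\beta t(w,\beta,\eta_n(\beta))\,d\mu_{n,\beta},
$$

where $\nabla_\beta t$ is the partial derivative. For the DRO criterion, Lemma A1 forces $t(W_i)>0$ for every $i$. The implicit function theorem then shows that $Q_n$ is $C^1$ on this neighborhood, with gradient $\Psi_n$.

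**Lemma A3.** *If $\beta_n\to\beta^\dagger$, then $\eta_n(\beta_n)\to\eta^\dagger$ and $\mu_{n,\beta_n}\to\mu$ weakly. Any sequence of minimizers of $Q_n$ converges to $\beta^\dagger$ and eventually solves $\Psi_n=0$. For every $h$,*

$$
(k+1)h_\beta^\top P\nabla\ell(\beta^\dagger)+\int v^\top h\,d\mu=e_0^\top h_\eta. \tag{10}
$$

*Proof.* Let $\beta_n\to\beta\in B$, and let $\eta$ be admissible for $Q(\beta)$. For $\epsilon>0$, the multiplier $\eta+\epsilon e_0$ eventually gives $t\ge\epsilon/2$ on $\mathcal W$ at $\beta_n$. By (R1) and monotonicity of $\psi$, we obtain $\liminf Q_n(\beta_n)\ge Q(\beta)$.

Now let $\beta_n\to\beta^\dagger$, and let $\eta$ be a subsequential limit of the bounded sequence $\eta_n(\beta_n)$. Every point of $\mathcal W$ is a limit of points of $\mathcal W_n$, so $\eta$ is admissible. Along this subsequence,
$$
\limsup P_n\psi(t)\le P\psi\{\eta^\top g(\cdot,\beta^\dagger)+\epsilon\}\qquad\text{for every }\epsilon>0 .
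$$
Let $\epsilon\downarrow0$ and compare with the lower bound. This gives $\eta=\eta^\dagger$ and $Q_n(\beta_n)\to Q(\beta^\dagger)$. Consistency follows from compactness of $B$ and uniqueness of $\beta^\dagger$.

Any weak limit of $\mu_{n,\beta_n}$ equals $t_\dagger^{-a}P$ off the contact set, and it integrates $g(\cdot,\beta^\dagger)$ to $e_0$. By linear independence of the $g(w_j,\beta^\dagger)$, it is $\mu$.

For fixed $n$, the same compactness argument shows that $\eta_n(\cdot)$ is continuous. Eq. 9 then yields
$$
Q_n(\tilde\beta)-Q_n(\beta)\le\Psi_n(\beta)^\top(\tilde\beta-\beta)+o(|\tilde\beta-\beta|).
$$
Hence $\Psi_n=0$ at an interior minimizer. Passing to the limit and using Eq. 3 gives Eq. 10. $\square$

This proof does not use Assumption 2(c).

## APPENDIX B  LOCAL EXPANSION UNDER CONDENSATION

**Lemma A4.** *Let $\beta_n\to\beta^\dagger$, $\vartheta_n=(\beta_n,\eta_n(\beta_n))$ and $\Delta_n=\vartheta_n-\vartheta^\dagger$. Let $\varepsilon=\varepsilon_n\to0$ satisfy $\Delta_n/\varepsilon\to h$. Suppose that either $\varepsilon=\rho$, in which case put $\tau=1$, or $\rho/\varepsilon\to0$, in which case put $\tau=0$. Let $\mathcal X_j=\Pi_j$ if $\tau=1$ and $j\in\mathcal L$, and let $\mathcal X_j=\mathbb R^{s_j}\times\mathbb R_+^{c_j}$ otherwise.*

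*Then $h\in T_+$. Along a subsequence, there are vectors $\xi_j$ such that*

$$
\varepsilon^{-1}h_\beta'^\top\Psi_n(\beta_n)\longrightarrow\tau\mathcal G(h')+\mathcal F(h',h)+\sum_j\pi_jh'^\top V_j\xi_j\qquad\text{for all }h'\in T, \tag{11}
$$

*and these vectors have the following description.*

*(i) If $w_j$ is curved, $\xi_j$ is a convex combination of the $x$-coordinates of minimizers of $N(x,y)+h^\top V_jx$ over $\mathcal X_j$.*

*(ii) If $w_j$ is a vertex, $\xi_j$ minimizes $\mathbf 1^\top y$ over $\mathcal X_j$, and $v_j^\top h=-\mathbf 1^\top\xi_j$.*

*Proof.* Write $t_n=t(\cdot,\vartheta_n)$ and $\mu_n=\mu_{n,\beta_n}$. In chart $j$, the sets $\mathcal D_\varepsilon^{-1}\mathcal W_n$ converge to $\mathcal X_j$: their limit points lie in $\mathcal X_j$, and every point of $\mathcal X_j$ is a limit of their points. For $\widehat\beta$ this follows from (R3) or (R4). For $\overline\beta$ it is immediate.

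**Step 1: The value at a contact point.** Fix $j$ and put $\alpha=\alpha_j$ and $\sigma_n=t_n(w_j)$. Taylor's theorem and Eq. 8 give, near $w_j$,

$$
t_n=t_\dagger+\sigma_n+\Delta_n^\top V_jz+O\big(\varepsilon t_\dagger^{2/\alpha}+\varepsilon^2t_\dagger^{1/\alpha}\big). \tag{12}
$$

In particular, for large $n$,
$$
|t_n-t_\dagger-\sigma_n|\le C\varepsilon t_\dagger^{1/\alpha}\le t_\dagger/2+C_1\varepsilon^\alpha .
$$

The set $\mathcal W_n$ contains a point of this chart with $t_\dagger=O(\varepsilon^\alpha)$, and $t_n\ge0$ there. Hence $\sigma_n\ge-C\varepsilon^\alpha$.

Suppose that $\sigma_n>C_1\varepsilon^\alpha$ along a subsequence. Then $t_n>t_\dagger/2$ on a fixed neighborhood of $w_j$, so $\mu_n\le2^at_\dagger^{-a}P_n$ there. By (R1), the limit of $\mu_n$ would have no atom at $w_j$. This contradicts $\pi_j>0$.

Thus $\sigma_n=O(\varepsilon^\alpha)$, and we may assume that $\sigma_n/\varepsilon^\alpha\to\sigma_\infty$. Since $\sigma_n=v_j^\top\Delta_n+O(\varepsilon^2)$, we obtain $v_j^\top h=0$ at a curved point and $v_j^\top h=\sigma_\infty$ at a vertex. In particular $h\in T_+$.

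**Step 2: Decomposition.** Fix $h'\in T$ and put $f=v^\top h'$. This function vanishes at every contact point, so Eq. 10 gives $PU_{h'}=e_0^\top h'_\eta$. Together with $\int g(w,\beta_n)\,d\mu_n=e_0$, this yields

$$
\begin{aligned}
h_\beta'^\top\Psi_n(\beta_n)={}&(P_n-P)U_{h'}+(k+1)h_\beta'^\top P_n\{\nabla\ell(\beta_n)-\nabla\ell(\beta^\dagger)\}\\
&+\int h'^\top\{\nabla_\vartheta t(w,\vartheta_n)-v(w)\}\,d\mu_n+\int f\,d(\mu_n-t_\dagger^{-a}P_n).
\end{aligned}
$$

Divide by $\varepsilon$. By (R1), (R2) and Lemma A3, the first three terms converge to $\tau\mathcal G(h')$ and the first two terms of Eq. 4. It remains to treat the last integral.

**Step 3: Outside the cores.** Define the core $\mathcal C_{n,j}$ as the part of $\{t_\dagger\le K\varepsilon^{\alpha_j}\}$ near $w_j$, where $K$ is a large constant. Near $w_j$ but outside its core, Step 1 gives
$$
|t_n-t_\dagger|\le C(\varepsilon^\alpha+\varepsilon t_\dagger^{1/\alpha})\le\min\big\{t_\dagger/2,\ C'\varepsilon t_\dagger^{1-1/\alpha}\big\}.
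$$
Away from the contact points, $t_\dagger$ is bounded below and $t_n-t_\dagger=O(\varepsilon)$. Hence $\mu_n=t_n^{-a}P_n\le2^at_\dagger^{-a}P_n$ outside the cores.

Since $|f|\le Ct_\dagger^{1/\alpha}$ near $w_j$, the mean value theorem shows that the functions
$$
\varepsilon^{-1}f\,t_\dagger^{a}\,(t_n^{-a}-t_\dagger^{-a})
$$
are uniformly bounded outside the cores. They converge to $-af\,v^\top h/t_\dagger$, uniformly on compact sets that avoid the contact points. The measure $t_\dagger^{-a}P$ gives no mass to those points. By (R1), the region outside the cores therefore contributes $-aP[t_\dagger^{-a-1}f\,v^\top h]$ in the limit. This is the last term of Eq. 4.

**Step 4: Inside the cores.** By (R1), $(t_\dagger^{-a}P_n)(\mathcal C_{n,j})\to0$. The domination in Step 3 and the convergence $\mu_n\to\mu$ give $\mu_n(\mathcal C_{n,j})\to\pi_j$.

Map the restriction of $\mu_n$ to $\mathcal C_{n,j}$ by $\mathcal D_\varepsilon^{-1}$. The images live on a fixed compact set. Along a subsequence they converge to a measure $\omega_j$ on $\mathcal X_j$ of mass $\pi_j$. Put $\xi_j=\pi_j^{-1}\int z\,d\omega_j$.

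By Eq. 8, $f/\varepsilon$ is bounded on the core and converges uniformly to $h'^\top V_jz$ in the rescaled coordinates. The core therefore contributes $\pi_jh'^\top V_j\xi_j$. This proves Eq. 11.

**Step 5: Location of the condensed weight.** By Eq. 12, in the rescaled coordinates $t_n/\varepsilon^\alpha$ converges locally uniformly to
$$
t_\infty=N(x,y)+\sigma_\infty+1\{\alpha=2\}\,h^\top V_jx .
$$
Because $t_n\ge0$ on $\mathcal W_n$, we have $t_\infty\ge0$ on $\mathcal X_j$.

Fix $\epsilon_0>0$. On the part of the core where $t_n>\epsilon_0\varepsilon^\alpha$, we have $\mu_n\le(K/\epsilon_0)^at_\dagger^{-a}P_n$. The mass of this part tends to zero. So $\omega_j$ is carried by the zeros of $t_\infty$ in $\mathcal X_j$. These zeros exist because $\pi_j>0$, and they are exactly the minimizers of $t_\infty$ over $\mathcal X_j$. At a vertex the minimizer is almost surely unique. This proves (i) and (ii). $\square$

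If $\mathcal X_j$ is the whole of $\mathbb R^{s_j}\times\mathbb R_+^{c_j}$, then $\xi_j=-V_j^\top h$ at a curved point and $\xi_j=0$ at a vertex. Consequently,

$$
\tau=0\ \text{ or }\ \mathcal L=\emptyset\quad\Longrightarrow\quad h\in T\ \text{ and the limit in Eq. 11 is }\ \tau\mathcal G(h')+\mathcal H(h',h). \tag{13}
$$

**Lemma A5** (Rate). *Let $\beta_n\to\beta^\dagger$. If $\Psi_n(\beta_n)=0$, or if $\beta_n-\beta^\dagger=O(\rho)$, then $\Delta_n=O(\rho)$ and $\Psi_n(\beta_n)=O(\rho)$.*

*Proof.* Suppose that $|\Delta_n|/\rho\to\infty$ along a subsequence. Take $\varepsilon=|\Delta_n|$ and a further subsequence with $\Delta_n/\varepsilon\to h$. Then $|h|=1$ and $\tau=0$.

Taking $h'\in T_\eta$ in Eq. 13 gives $h=Eh_\beta$. Taking $h'=Eb$ then gives $\varepsilon^{-1}\Psi_n(\beta_n)\to Ah_\beta$. Either hypothesis now forces $h_\beta=0$. Hence $h=0$, a contradiction.

The bound on $\Psi_n$ follows by applying Lemma A4 with $\varepsilon=\rho$ along subsequences. $\square$

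## APPENDIX C  PROOF OF THEOREM 1

**Step 1: The limiting criterion.** Put $h^\circ=-\sum_{j\in\mathcal L_v}(\mathbf 1^\top y_j^*)h^j$, which lies in $T_+$. For $h\in T$, define

$$
\Lambda(h)=\mathcal G(h)+\mathcal H(h,h^\circ)+\sum_{j\in\mathcal L_v}\pi_jh^\top V_jy_j^*,
$$

$$
\Phi(h)=\tfrac12\mathcal H(h,h)+\Lambda(h)+\sum_{j\in\mathcal L_c}\pi_jS_j\big(V_j^\top(h+h^\circ)\big),
$$

and let $\mathcal M(b)=\max\{\Phi(h):h\in T,\ h_\beta=b\}$.

For $j\in\mathcal L_c$, put $M_j(z)=S_j(z)-\frac12|z|^2=\min_{\Pi_j}\{N(x,y)+z^\top x\}$. For the other curved points, put $M_j(z)=-\frac12|z|^2$. Each $M_j$ is finite and concave. Up to an additive constant,

$$
\Phi(h)=\tfrac12\mathcal F(h,h)+\mathcal F(h,h^\circ)+\mathcal G(h)+\sum_{j\in\mathcal L_v}\pi_jh^\top V_jy_j^*+\sum_{j\text{ curved}}\pi_jM_j\big(V_j^\top(h+h^\circ)\big). \tag{14}
$$

Since $\mathcal F$ is negative definite on $T_\eta$, the form $\frac12\mathcal F(h,h)-C|h_\beta|^2$ is negative definite on $T$ for large $C$. The maximum defining $\mathcal M$ is therefore attained, and $\mathcal M(b)-C|b|^2$ is finite and concave. Thus $\mathcal M$ is locally Lipschitz and differentiable almost everywhere. The same argument with $\Lambda=0$ and $h^\circ=0$ shows that $R$ is finite and continuous.

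**Step 2: Convergence of the criterion.** Let
$$
\mathcal M_n(b)=\rho^{-2}\{Q_n(\beta^\dagger+\rho b)-Q_n(\beta^\dagger)\}.
$$
Its gradient is $\rho^{-1}\Psi_n(\beta^\dagger+\rho b)$. Lemma A5 applies to every bounded sequence of values of $b$, so these gradients are uniformly bounded on compact sets for large $n$.

Fix $b$ and let $d_b$ be a subsequential limit of $\nabla\mathcal M_n(b)$. By Lemma A5 we can apply Lemma A4 with $\varepsilon=\rho$ along a further subsequence. Part (ii) shows that the limit of $\Delta_n/\rho$ has the form $\tilde h+h^\circ$, with $\tilde h\in T$ and $\tilde h_\beta=b$. Part (i) shows that each curved $\xi_j$ is a supergradient of $M_j$ at $V_j^\top(\tilde h+h^\circ)$. Comparing Eq. 11 with Eq. 14 gives

$$
\Phi(\tilde h+h')\le\Phi(\tilde h)+d_b^\top h'_\beta+\tfrac12\mathcal F(h',h')\qquad\text{for all }h'\in T .
$$

Taking $h'\in T_\eta$ shows that $\Phi(\tilde h)=\mathcal M(b)$. Maximizing over $h'$ with $h'_\beta=b'$ then gives
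$$
\mathcal M(b+b')\le\mathcal M(b)+d_b^\top b'+C|b'|^2 .
$$
So $d_b=\nabla\mathcal M(b)$ wherever $\mathcal M$ is differentiable.

We have shown that $\nabla\mathcal M_n\to\nabla\mathcal M$ almost everywhere and locally boundedly. Since $\mathcal M_n(0)=0$, the Arzelà-Ascoli theorem and dominated convergence give $\mathcal M_n\to\mathcal M-\mathcal M(0)$ locally uniformly.

**Step 3: Uniqueness of $b_R$.** The fields $S_j$ are independent, stationary and nonnegative. Hence $R$ is stationary and nonnegative. For $l\in\mathbb R^d$, consider the continuous coercive function
$$
b\longmapsto\tfrac12b^\top Ab+l^\top b+R(b).
$$
Its minimum value is a finite concave function of $l$, and every minimizer is a supergradient of that function. So for each realization the minimizer is unique for almost every $l$. By Fubini's theorem, there is an $l$ for which it is almost surely unique. Completing the square and using stationarity shows that the probability of uniqueness does not depend on $l$. It is therefore one at $l=0$.

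**Step 4: The law of the minimizer.** Put $\Gamma=G+\sum_{j\in\mathcal L_v}L_jy_j^*$, so that $\Lambda(Eb)=\Gamma^\top b$. Let $h_*$ maximize $\frac12\mathcal H(h,h)+\Lambda(h)$ over $T_\eta$. Every element of $T$ with $\beta$-component $b$ can be written as $Eb+h_*+h$ with $h\in T_\eta$. Using this representation and completing the square gives

$$
\mathcal M(b-A^{-1}\Gamma)=\text{const}+\tfrac12b^\top Ab+\widetilde R(b).
$$

Here $\widetilde R$ is defined like $R$, with each $S_j$ translated by $V_j^\top(h_*+h^\circ-EA^{-1}\Gamma)$.

These translations depend only on $\mathcal G$ and the $y_j^*$, which are independent of the $S_j$. By stationarity, $\widetilde R$ has the law of $R$ and is independent of $\mathcal G$ and the $y_j^*$. Thus $\mathcal M$ has an almost surely unique minimizer, with the law of $\Xi$.

Finally, $(\widehat\beta-\beta^\dagger)/\rho$ minimizes $\mathcal M_n$ and is bounded by Lemmas A3 and A5. By Step 2 it converges to the minimizer of $\mathcal M$. If every $\nu_j<2$, then $\mathcal L=\emptyset$, $R\equiv0$ and $\Xi=-A^{-1}G$. $\square$

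## APPENDIX D  PROOF OF THEOREM 2

**Tails.** Since $R\ge0$, we have $\frac12b_R^\top Ab_R\le R(0)$. Let $(x_j,y_j)$ attain $S_j(0)$. Then $|x_j|^2\le2S_j(0)$ and $S_j(z)\le S_j(0)+x_j^\top z+\frac12|z|^2$. Therefore

$$
R(0)\le\max_{h\in T_\eta}\Big[\tfrac12\mathcal F(h,h)+\sum_{j\in\mathcal L_c}\pi_j\{S_j(0)+x_j^\top V_j^\top h\}\Big]\le C\sum_{j\in\mathcal L_c}S_j(0).
$$

The Poisson void probabilities are $\mathbb P(S_j(0)>r)=\exp(-cr^{\nu/2})$ and $\mathbb P(\mathbf 1^\top y_j^*>r)=\exp(-cr^\nu)$. Since $G=0$, the tail bound follows.

**Degeneracy.** Under Eq. 6, $R$ is constant in $b$ and $\Xi=0$. For the converse, a sum of independent terms is constant only if each term is. If $L_j\ne0$, then $L_jy_j^*$ is nonconstant because $y_j^*$ has a density.

Suppose instead that $V_j^\top E\ne0$ for some $j\in\mathcal L_c$, and that $b_R$ equals a constant $b_0$ almost surely. Then
$$
R(b'+b)-R(b')\ge-b^\top Ab_0-\tfrac12b^\top Ab
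$$
holds for $b'=b_0$ and all $b$. By stationarity and continuity it holds for all $b'$ and $b$ simultaneously. Applying it also to the pair $(b'+b,-b)$ gives $\nabla R\equiv-Ab_0$. As $R\ge0$, it must be constant in $b$.

However, $R(b)\ge\pi_jS_j(V_j^\top Eb)$. For each $r$, the events $\{S_j(z)>r\}$ have a common positive probability and are independent for sufficiently separated $z$. So $S_j$ is almost surely unbounded along any fixed line. This is a contradiction.

**Consequences.** A nonconstant Gaussian vector cannot satisfy the tail bound with $\nu>2$. If $\sqrt n(\widehat\beta-\beta_n)$ were tight, then $n^{1/\nu}(\widehat\beta-\beta_n)\to0$ in probability. The deterministic sequence $n^{1/\nu}(\beta_n-\beta^\dagger)$ would then converge in law to $\Xi$, forcing $\Xi$ to be constant. $\square$

## APPENDIX E  PROOF OF THEOREM 3

Square integrability was shown in the proof of Lemma A2. By Lemmas A3 and A5, $\Psi_n(\overline\beta)=0$ eventually and $\Delta_n=O(n^{-1/2})$. Let $h$ be a subsequential limit of $\sqrt n\Delta_n$. Since $\mathcal L=\emptyset$, Eq. 13 gives $h\in T$ and $\mathcal G(h')+\mathcal H(h',h)=0$ for all $h'\in T$.

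Take $h'=Eb$ and use $h-Eh_\beta\in T_\eta$. This gives $h_\beta=-A^{-1}G$. Together with (R2), it proves the expansion and the limit.

For the last claim, let $Q_n$ again denote the DRO criterion. If $m=0$, Lemma A3 shows that eventually $t>0$ on $\mathcal W$ at every minimizer of $\overline Q_n$. The singular part in Lemma A1 then vanishes, so the same multiplier is optimal for the sample cone. Hence $Q_n=\overline Q_n$ at these minimizers. Since $\overline Q_n\le Q_n$ everywhere, the two sets of minimizers coincide. $\square$

## APPENDIX F  PROOF OF THEOREM 4

**Step 1: The inner problem.** The function $D$ is convex, even and lower semicontinuous, and it is infinite outside $[-1,1]$. For $|\zeta|<1$, Lemma A1 gives a unique, locally bounded maximizer $(t_0,\lambda)$. Hence $D$ is differentiable there, with $D'(\zeta)=\lambda$. The associated probability measure gives $Z_1$ mean $\zeta$. In particular $\lambda=0$ only when $\zeta=0$, so $D'>0$ on $(0,1)$.

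Put $\kappa=(p+1)/2>a$. The variable $(1-Z_1)/2$ is Beta$(\kappa,\kappa)$. Reweighting by $(1-Z_1)^{-a}$ makes it Beta$(\kappa-a,\kappa)$, under which $Z_1$ has mean $\zeta_c$. For $\zeta\in[\zeta_c,1)$, the characterization in Lemma A1 is therefore satisfied by

$$
t=\lambda(1-z_1),\qquad \lambda^a=\frac{P(1-Z_1)^{1-a}}{1-\zeta},\qquad \pi_1=\pi\{e_1\}=\frac{\zeta-\zeta_c}{1-\zeta_c}. \tag{15}
$$

Conversely, contact requires $t\propto1\mp z_1$, which forces $|\zeta|\ge\zeta_c$. So there is no contact for $|\zeta|<\zeta_c$, and $D$ is smooth there by the implicit function theorem.

**Step 2: The outer problem.** Put $r=|\beta_Z|$ and $\zeta=(\theta^\star-\beta_0)/r$. When $r=0$, the criterion is finite only at $\beta_0=\theta^\star$, and we then set $\zeta=0$. Up to a constant,

$$
Q=\tfrac{k+1}2\big\{(\delta-\zeta r)^2+\sigma^2|\beta_Z-r_\star e_1|^2\big\}+D(\zeta).
$$

A minimizer has $\beta_Z=re_1$ and $\zeta\ge0$. For fixed $\zeta\ge0$, the best radius is $r=(\zeta\delta+\sigma^2r_\star)/(\zeta^2+\sigma^2)>0$. The resulting profile in $\zeta$ has derivative $D'(\zeta)-F(\zeta)$, where

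$$
F(\zeta)=\frac{(k+1)\sigma^2(\delta-\zeta r_\star)(\sigma^2r_\star+\zeta\delta)}{(\sigma^2+\zeta^2)^2}.
$$

Substitute $\zeta=\sigma\tan\omega$ and $\delta=\sigma r_\star\tan\omega_\star$. Then $F$ is proportional to $\sin\{2(\omega_\star-\omega)\}\cos^2\omega$. This function is strictly log-concave on $[0,\omega_\star)$, and its mode there satisfies $\omega_0\le\max(0,\omega_\star-\pi/4)$.

If $\omega_0>0$, then $\delta>\sigma r_\star$ and $\omega_0<\pi/4$. In that case, for $\omega\le\omega_0$,
$$
F(\zeta)\ge F(0)=(k+1)\delta r_\star>(k+1)\sigma r_\star^2\ge D'(\sigma)\ge D'(\zeta).
$$
In every case $F(0)>0=D'(0)$. For $\omega_0<\omega<\omega_\star$ we have $F'<0$, while $D'$ is nondecreasing. Also $F\le0$ for $\zeta\ge\delta/r_\star$, and $D'(\zeta)\to\infty$ as $\zeta\uparrow1$.

Hence $D'-F$ has exactly one zero $\zeta^\dagger\in(0,1)$, and $F'(\zeta^\dagger)<0$. The minimizer $\beta^\dagger$ is unique. If $\zeta^\dagger\ne\zeta_c$, the Hessian of $Q$ in $(r,\zeta)$ is positive definite at the minimizer, and so is the Hessian in $(\beta_0,r)$. Finally, $\zeta^\dagger-\zeta_c$ has the sign of $F(\zeta_c)-D'(\zeta_c)$, which is the sign of $\delta-\delta_c$.

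From now on, $r$ and $\lambda$ denote their values at $\beta^\dagger$. We call the coordinates $b_\perp=(b_{Z,2},\dots,b_{Z,p})$ *transverse*, and the other coordinates of $h$ *radial*.

**Step 3: The regular case.** For $\delta<\delta_c$ there is no contact, and $A=\nabla^2Q(\beta^\dagger)$ by the implicit function theorem. Reflection symmetry makes this matrix block diagonal. Its radial block is positive definite by Step 2. Rotating $\beta_Z$ at fixed $r$ shows that its transverse block is $(k+1)\sigma^2(r_\star/r)I$. Theorem 1 gives (i).

**Step 4: The condensed case.** For $\delta>\delta_c$, Eq. 15 gives one contact point, with $\pi_1>0$. The chart
$$
\chi(x,y)=\Big(\sqrt{1-|x|^2/\lambda}-y/\lambda,\ x/\sqrt\lambda\Big),\qquad x\in\mathbb R^{p-1},\ y\ge0,
$$
satisfies Assumptions 2(b) and 3, with constant density. The contact is curved and $\nu=p+1$. Reflection symmetry makes radial and transverse directions orthogonal under $\mathcal H$. For $h\in T$ we have $V_1^\top h=-(\sqrt\lambda/r)b_\perp$.

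*Radial block.* The radial parameters with $t(e_1,\vartheta)=0$ form a smooth manifold, whose tangent space is the radial part of $T$. On it, $t$ is a positive multiple of $1-z_1$, so $(k+1)P\ell+P\psi(t)+1-\eta_0$ is smooth. Add the identically zero term $\pi_1t(e_1,\vartheta)$ and differentiate twice along a curve with velocity $h$. By Eq. 10 the acceleration terms cancel, leaving $\mathcal F(h,h)=\mathcal H(h,h)$. Maximizing this smooth function over the multiple gives $Q$, by Eq. 15. The radial block of $A$ is thus the positive definite Hessian from Step 2.

*Transverse block.* For transverse $h$ we have $v^\top h=-(\lambda/r)b_\perp^\top(z_2,\dots,z_p)$. The identity $\mathbb E(Z_2^2\mid Z_1)=(1-Z_1^2)/(p+1)$ gives
$$
a\lambda P[t_\dagger^{-a-1}Z_2^2]=\frac{a(1-\pi_1)(1+\zeta_c)}{p+1}=(1-\pi_1)\zeta_c .
$$
Since $\zeta^\dagger=(1-\pi_1)\zeta_c+\pi_1$, Eqs. 4–5 show that the transverse block is $A_\perp I$, where
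$$
A_\perp=(k+1)\sigma^2-\lambda\zeta^\dagger/r^2=(k+1)\sigma^2r_\star/r>0 .
$$
The second equality uses the first-order condition $(k+1)\sigma^2(r-r_\star)=\lambda\zeta^\dagger/r$. This verifies Assumption 2(c).

*The limit.* Here $R(b)=\pi_1S_1(-\sqrt\lambda\,b_\perp/r)$. The transverse part of $\Xi$ therefore minimizes
$$
\tfrac12A_\perp|b_\perp|^2+\pi_1\min_{(x,y)\in\Pi_1}\Big\{\tfrac12\big|x-\sqrt\lambda\,b_\perp/r\big|^2+y\Big\}.
$$
Minimize over $b_\perp$ first. The minimizer is a fixed positive multiple of $x_*$, where $(x_*,y_*)$ minimizes $c|x|^2+y$ over $\Pi_1$ for some $c>0$. By the Poisson void probability, this point has density proportional to $\exp\{-C(c|x|^2+y)^{(p+1)/2}\}$. Integrating out $y$ gives (ii).

**Step 5: Removing compactness.** Taking $\eta=e_0$ shows that $Q_n\ge(k+1)P_n\ell$. The right side is a quadratic whose coefficients converge and whose limiting Hessian is positive definite. Since $Q_n(\beta^\dagger)\to Q(\beta^\dagger)$ in probability, all unrestricted minimizers lie in a fixed compact set with probability tending to one. $\square$
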